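# ON THE STABILITY AND CONVERGENCE OF LEARNING WITH GUARD ZONES

Claude

*Autonomous unpublished manuscript*

**Abstract** — The guard-zone algorithm updates the means and variances of a pattern class only with samples that fall in an ellipsoid built from the current estimates. Pathak and Pal studied its convergence under mislabelling. They assumed finite fourth moments, and also that the probability of accepting a sample stays away from zero.

Both assumptions are removed here. With $N$ features, if the semi-axes of the zone exceed $\sqrt{N+2}$ standard deviations, then for every bounded density the zone almost surely neither collapses nor escapes, and the estimates approach the moments of the accepted population. The constant $\sqrt{N+2}$ is best possible, and the rates of collapse below it are found. The estimates converge to a single limit for analytic densities, and for all bounded densities when $N=1$. For a normal class with independent features, an explicit correction recovers the true parameters up to an error proportional to the accepted share of wrong samples, when that share is small.

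Learning  Guard zone  Mislabelled samples  Stability  Stochastic approximation

## 1. INTRODUCTION

This paper concerns the self-supervised recognition system of Pal, Datta and Dutta Majumder [1] and the convergence theorem given for it by Pathak and Pal [2]. In that system an ellipsoid, the guard zone, is placed around the estimated mean of each class. Its axes are proportional to the estimated standard deviations, and a training sample outside it is ignored.

Discarding outlying samples lowers the estimated variances. This shrinks the zone, so that more samples are discarded. The theorem of [2] excludes this runaway by hypothesis, since it supposes that the acceptance probability is bounded below at all stages. That is a condition on the unknown trajectory, and no size of zone is shown in [2] to satisfy it.

Related papers treat a generalized guard-zone algorithm [3], the automatic choice of its threshold [4], and a comparison with unrestricted updating [5]. In statistics, the batch analogue is the iterated Huber-skip estimator, whose large-sample behaviour near the true parameter was analysed by Johansen and Nielsen [6]. Tadić [7] proves single-limit convergence of stochastic gradient search on the event that the iterates stay bounded. Dasgupta, Mahajan and So [8] treat online $k$-means under bounded support and a non-degeneracy hypothesis. Qiao *et al.* [9] obtain power-law collapse for a Gaussian model refitted to selected samples of its own output, so that the sampling law itself shrinks. To our knowledge, no earlier result decides when a guard zone fed from a fixed distribution is stable.

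We find the exact size of zone above which stability is guaranteed, and the weakest $L^r$ condition on the density that permits this. No moment, symmetry or unimodality assumption is made, and the initial estimates may be arbitrarily poor. We also correct the limit stated in [2], which overlooks the truncation caused by the zone.

## 2. THE RECOGNITION SYSTEM

Let $X\in\mathbb R^N$ be the feature vector and $C_1,\dots,C_m$ the pattern classes. Fix a class $C_k$, and let $X_2,X_3,\dots$ be the training samples that carry the label $k$.

### 2.1. *The guard zone*

A state $z=(\mu,s)\in Z=\mathbb R^N\times(0,\infty)^N$ consists of $N$ means and $N$ variances. The standardized coordinates of $x$ relative to $z$ are $u_i=(x_i-\mu_i)/\sqrt{s_i}$, $i=1(1)N$. The guard zone is

$$G(z)=\{x:\ |u|^2\le q\},\qquad q=\lambda^{-2},\tag{1}$$

where $\lambda>0$ is the zone-controlling parameter of [1, 2].

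### 2.2. *The learning algorithm*

Put $f(x)=(x_1,\dots,x_N,x_1^2,\dots,x_N^2)$ and $\theta(z)=(\mu_1,\dots,\mu_N,s_1+\mu_1^2,\dots,s_N+\mu_N^2)$. Write $\hat z_t=(\hat\mu_t,\hat s_t)$ for the state at stage $t$, and $\hat\theta_t=\theta(\hat z_t)$. For $t\ge2$,

$$\hat\theta_t=\begin{cases}\hat\theta_{t-1}+\gamma(t)\,[f(X_t)-\hat\theta_{t-1}]&\text{if }X_t\in G(\hat z_{t-1}),\\ \hat\theta_{t-1}&\text{otherwise.}\end{cases}\tag{2}$$

Two gains are considered.

*Scheme I:* $\gamma(t)=1/t$. This is the recursion analysed in Appendix B of [2].

*Scheme II:* $\gamma(t)=1/(n+1)$ when $X_t$ is the $n$th accepted sample. This gives the running moments of the accepted samples.

All results hold for both schemes unless one is named.

### 2.3. *The model for mislabelling*

We use the model of [2], which comes from Chittineni [10]. Class $C_j$ has prior probability $\pi_j$ and density $g_j$. Its members receive the label $k$ with probability $\alpha_{kj}$, independently of their features. Throughout, we assume:

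(A1) the $X_t$ are independent, with common law $P$ and density $g=\sum_jw_jg_j$, where $w_j=\alpha_{kj}\pi_j/\sum_l\alpha_{kl}\pi_l$;

(A2) the initial state $\hat z_1\in Z$ is fixed, and $P(G(\hat z_1))>0$.

Without (A2) no sample would be accepted. In particular, the zero initial variances of [2] must be replaced by positive ones.

Let $p(z)=P(G(z))$. When $p(z)>0$, the share of $C_j$ among the accepted samples is $\beta_j(z)=w_j\int_{G(z)}g_j\,/\,p(z)$, and the accepted population has moments

$$\bar\theta(z)=E[f(X)\mid X\in G(z)]=\sum_{j=1}^m\beta_j(z)\,E[f(X)\mid X\in G(z),\ C_j].\tag{3}$$

We call $z$ *self-consistent* if $p(z)>0$ and $\bar\theta(z)=\theta(z)$. We write $p_t=p(\hat z_t)$ and $\bar\theta_t=\bar\theta(\hat z_t)$.

## 3. CONVERGENCE OF THE SYSTEM

A run of the algorithm is called *stable* if $\inf_tp_t>0$. Theorem 1 of [2] has two hypotheses:

(C1) $p_t>\delta$ for all $t$, for some constant $\delta>0$;

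(C2) the features have finite fourth moments.

It asserts that the difference between $\hat\theta_t$ and a weighted sum of class moments tends to zero almost surely, and that its mean square converges. The class moments must be the truncated ones of (3); see the remark after Corollary 4.1. Our main result needs neither hypothesis.

**Theorem 1.** (a) *Suppose that*

$$q>N+2\quad\text{and}\quad\int g^r\,dx<\infty,\qquad r=\frac{q-N}{q-N-2}.\tag{4}$$

*Then the run is stable with probability 1.*

(b) *For every $q$ and every $g$, almost every stable run has the following properties: $\hat z_t$ stays in a compact subset of $Z$, all its limit points are self-consistent, and $\hat\theta_t-\bar\theta_t\to0$.*

**Corollary 1.1.** *Let the class densities be bounded and let $\lambda<(N+2)^{-1/2}$. Then, whatever the probabilities $\alpha_{kj}$, almost surely $\hat\theta_t-\bar\theta_t\to0$ and the variance estimates stay away from $0$ and $\infty$.*

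**Corollary 1.2.** *Under* (C1) *and* (C2), *$\hat\theta_t-\bar\theta_t\to0$ almost surely and in mean square.*

The target $\bar\theta_t$ moves with $t$. The next theorem shows that the estimates themselves settle, even if there is a continuum of self-consistent states.

**Theorem 2.** *Suppose that* (4) *holds and that either* (i) *$g$ is real-analytic on $\mathbb R^N$, or* (ii) *$N=1$ and $g$ is bounded. Then $\hat z_t$ converges almost surely to a self-consistent state.*

Case (i) covers normal, Student and Cauchy classes with arbitrary non-singular scatter matrices and arbitrary mislabelling.

Neither part of condition (4) can be relaxed.

**Theorem 3.** *In each of the cases* (a)–(c), *$p_t\to0$ almost surely.*

(a) *$q\le N$, and $g$ is arbitrary.*

(b) *$N<q\le N+2$, and $g$ is non-increasing along every ray from some point. If $q=N+2$, suppose also that its derivative along these rays is negative $P$-almost everywhere.*

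(c) *$q>N+2$, and $g(x)\propto|x|^{-N/r}e^{-|x|^2}$ with $r$ as in* (4). *This density lies in $L^{r'}$ for all $1\le r'<r$.*

(d) *Moreover, let $q<N+2$ and let $g$ be any continuous, everywhere positive density. With positive probability the zone shrinks to a point, that is, $\hat\mu_t$ converges and $\hat s_t\to0$. Almost surely on that event,*

$$p_t\sim\frac1{b\log t}\ \ \text{(Scheme I)},\qquad p_t=t^{-b/(1+b)+o(1)}\ \ \text{(Scheme II)},\qquad b=\frac{N(N+2-q)}{2(N+2)}.\tag{5}$$

**Corollary 3.1.** *If $g$ is a normal density, the probability of a stable run is $1$ for $\lambda<(N+2)^{-1/2}$ and $0$ for all other $\lambda$.*

We turn to the true parameters. Let $q>N+2$, and let $\chi_d$ be the chi-square distribution function with $d$ degrees of freedom. By Lemma 3 below, the equation

$$\kappa\,\chi_N(\kappa q)=\chi_{N+2}(\kappa q)\tag{6}$$

has exactly one positive root $\kappa$, and $\kappa<1$.

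**Theorem 4.** *Let $q>N+2$. Let $C_k$ be normal with independent features, means $\mu_i^0$ and variances $\sigma_i^2$. The other class densities are arbitrary. Put*

$$\mathcal E=\limsup_{t\to\infty}\ \max_i\left(\frac{|\hat\mu_{t,i}-\mu_i^0|}{\sigma_i}+\left|\frac{\hat s_{t,i}}{\kappa\sigma_i^2}-1\right|\right),\qquad \eta=\limsup_{t\to\infty}\,[1-\beta_k(\hat z_t)].$$

*There are positive constants $\eta_0$ and $C$, depending only on $N$ and $q$, with the following properties.*

(a) *Almost surely on $\{\eta\le\eta_0\}$, $\mathcal E\le C\eta$.*

(b) *Let $\varepsilon=1-w_k$ be the proportion of wrong labels. For each initial state and each $\delta>0$ there is an $\varepsilon_0>0$, not depending on the other class densities, such that $\Pr(\mathcal E\le C\varepsilon)\ge1-\delta$ whenever $\varepsilon\le\varepsilon_0$.*

**Corollary 4.1.** *In the setting of Theorem 4, if all labels are correct, or more generally if $\beta_k(\hat z_t)\to1$ almost surely, then $\hat\mu_{t,i}\to\mu_i^0$ and $\hat s_{t,i}/\kappa\to\sigma_i^2$ almost surely.*

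*Remark.* With correct labels, $\hat\theta_t$ thus tends to the vector with entries $\mu_i^0$ and $(\mu_i^0)^2+\kappa\sigma_i^2$. If $\mu^0\ne0$, this is not a scalar multiple of the true moment vector, as the target in [2] would require. The discrepancy arises because the weights in equation (6f) of [2] contain the indicator of the zone, and so cannot be taken outside an expectation. For $N=1$ and $\lambda=1/2$ one has $\kappa\approx0.53$.

Appendix A contains the deterministic lemmas. The theorems are proved in Appendix B.

## 4. DISCUSSION

One value of $\lambda$, depending only on the number of features, gives stability for all classes with bounded densities and for all stages. With the three formant features of [1], the requirement is $\lambda<1/\sqrt5$. The threshold has a simple meaning. In a very small zone a continuous positive density is nearly uniform, so the accepted samples have about $q/(N+2)$ times the current variance. By (5), collapse under Scheme I is only logarithmic, and could go unnoticed in an experiment of moderate length.

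This local picture does not prove stability, because the zone might become a thin needle or drift into a region of very small mass. The proof of Theorem 1 avoids local estimates. It shows that the current zone retains, in a weighted sense, as much mass as the earlier zones did on average (Lemma 5). It follows that the average acceptance rate, divided by a suitable power of the volume of the zone, is increasing up to a convergent factor (Lemma 6).

Several ingredients are borrowed. The function $V$ of Appendix A is an Epanechnikov kernel average, which mean shift is known to increase [11]. Related scale-normalized criteria occur in scale selection [12] and S-estimation [13]. The comparison of a running average with a best response is modelled on the analysis of fictitious play in [14]. Lemma 7 adapts the method of Łojasiewicz [15], in the spirit of [7]. Theorem 2(ii) uses the idea, found in [16], that degeneracy in only one direction does not prevent convergence.

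The results have three limitations. As in the theorem of [2], the labelling probabilities are fixed, so feedback from the estimates to the classifier is not covered. Convergence to a single point is not proved for non-analytic densities when $N\ge2$. Mean-square convergence is claimed only under (C1) and (C2).

## 5. SUMMARY

For $\lambda<(N+2)^{-1/2}$ and bounded class densities, guard-zone learning is almost surely stable from every admissible start, under any amount of mislabelling and without moment conditions. Its limit points are states that reproduce their own truncated moments. Each run has a single limit if the densities are analytic or if there is one feature. The threshold for $\lambda$ and the exponent in (4) are sharp. For a normal class with independent features, a supervisor that eventually rejects the wrong samples yields the true means, and yields the true variances after division by $\kappa$.

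## APPENDIX A

### *Properties of the mean update*

The letters $c$ and $C$ denote positive constants that may change from line to line. Let $v$ be the volume of the ball $|u|^2\le q$, and put

$$S(z)=\prod_is_i,\qquad h_z(x)=(q-|u|^2)_+,\qquad H(z)=\int h_z\,dP.$$

The zone $G(z)$ has volume $vS^{1/2}$. On $Z_+=\{p>0\}$ define

$$A_i=E[u_i\mid G(z)],\qquad B_i=E[u_i^2\mid G(z)],\qquad B=\sum_iB_i,\qquad F(z)=\big(\sqrt{s_i}A_i;\ s_i(B_i-1)\big)_{i\le N}.$$

Then $H=p(q-B)$, and $z$ is self-consistent exactly when $F(z)=0$. For $q>N$ put

$$a=\frac1{q-N},\qquad V(z)=aH(z)S(z)^{-a}.$$

Note that $V\le aq\,pS^{-a}$.

**Lemma 1.** (i) *On $Z$, $p$ is continuous and $H$ is $C^1$. Also $H>0$ exactly on $Z_+$, and $F$ is continuous there. If $g$ is locally bounded, $F$ and $\nabla H$ are locally Lipschitz on $Z_+$.*

(ii) *For $\delta,M>0$, the set $\{p\ge\delta,\ S\le M\}$ is compact.*

(iii) *If $q>N$, then on each compact subset of $Z_+$, $\nabla V\cdot F\ge c|F|^2$ and $|\nabla V|\le C|F|$.*

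(iv) *Under* (4), *$p(z)S(z)^{-a}\to0$ whenever $p(z)\to0$, and $\{V\ge\delta\}$ is a compact subset of $Z_+$ for each $\delta>0$.*

*Proof.* (i) The boundary of $G(z)$ is $P$-null. The map $z\mapsto h_z(x)$ is locally Lipschitz, uniformly in $x$, and is differentiable unless $x$ lies on that boundary. Dominated convergence gives the continuity statements and

$$\frac{\partial H}{\partial\mu_i}=\frac2{\sqrt{s_i}}\int_{G(z)}u_i\,dP,\qquad\frac{\partial H}{\partial s_i}=\frac1{s_i}\int_{G(z)}u_i^2\,dP.$$

The Lipschitz statements follow because $G(z)\triangle G(z')$ locally has volume $O(|z-z'|)$.

(ii) Choose a cube $Q$ with $P(Q)\ge1-\delta/2$. Then $P(G(z)\cap Q)\ge\delta/2$, so by absolute continuity $G(z)\cap Q$ has volume at least some $c>0$. This set lies in a slab of width $2\sqrt{qs_i}$, so each $s_i$ is bounded below. Since $S\le M$, each $s_i$ is bounded above. Since $G(z)$ meets $Q$, $\mu$ is bounded. The set is closed by (i).

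(iii) Put $\nu=apS^{-a}$. From $a(q-B)=1-a(B-N)$ we get

$$\frac{\partial V}{\partial\mu_i}=\frac{2\nu A_i}{\sqrt{s_i}},\qquad\frac{\partial V}{\partial s_i}=\frac{\nu}{s_i}\,[B_i-1+a(B-N)].$$

Hence

$$\nabla V\cdot F=\nu\Big[2\sum_iA_i^2+\sum_i(B_i-1)^2+a(B-N)^2\Big],$$

and both bounds follow.

(iv) Since $1-1/r=2a$, Hölder's inequality gives

$$p(z)S(z)^{-a}\le v^{2a}\Big(\int_{G(z)}g^{r-1}\,dP\Big)^{1/r}.$$

As $g^{r-1}$ is $P$-integrable, the right side tends to $0$ with $p(z)$. So on $\{V\ge\delta\}$ the function $p$ is bounded below and $S$ is bounded above, and (ii) applies. ∎

**Lemma 2.** *In cases* (b) *and* (c) *of Theorem 3 there is no self-consistent state.*

*Proof.* Take the centre of the rays as origin. Let $z\in Z_+$ and $z^\rho=(\rho\mu,\rho^2s)$. A change of variable gives

$$V(z^\rho)=aS(z)^{-a}\int h_z(x)\,\rho^{N(1-2a)}g(\rho x)\,dx.$$

The number $1-2a$ is negative for $N<q<N+2$, zero for $q=N+2$, and equal to $1/r$ for $q>N+2$. In each case $\rho^{N(1-2a)}g(\rho x)$ is non-increasing in $\rho$, and its upper right derivative at $\rho=1$ is negative for $P$-almost every $x$. By Fatou's lemma, $dV(z^\rho)/d\rho<0$ at $\rho=1$. Thus $\nabla V(z)\ne0$, and $F(z)\ne0$ by Lemma 1(iii). ∎

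**Lemma 3.** *Let $g$ be the standard normal density. Then $\Psi=(A_1,\dots,A_N,B_1,\dots,B_N)$ is a diffeomorphism of $Z$ onto an open set. If $q>N+2$, equation* (6) *has a unique positive root $\kappa$, this root is less than $1$, and $z^\circ=(0,\kappa\mathbf 1)$ is the only self-consistent state.*

*Proof.* Given $X\in G(z)$, the vector $u$ has density proportional to $\exp[-\sum_i(\mu_i\sqrt{s_i}\,u_i+s_iu_i^2/2)]$ on the ball $|u|^2\le q$. This is an exponential family with bounded statistic $(u_i;u_i^2)$, whose covariance matrix is positive definite. Its mean map is the gradient of a function with positive definite Hessian on $\mathbb R^{2N}$, and so is a diffeomorphism onto an open set. The map $z\mapsto(-\mu_i\sqrt{s_i};-s_i/2)$ is also a diffeomorphism onto an open set. This proves the first claim.

At $z=(0,y\mathbf 1)$ we have $A_i=0$ and $B_i=\chi_{N+2}(yq)/[y\chi_N(yq)]$. The latter tends to $q/(N+2)>1$ as $y\to0$, and is less than $1$ at $y=1$. So it equals $1$ at some $\kappa\in(0,1)$. Both uniqueness claims follow from the injectivity of $\Psi$. ∎

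## APPENDIX B

Constants may now depend on the sample path, unless stated otherwise.

### *The sequence of accepted samples*

Let $T_0=1$, and let $T_1<T_2<\cdots$ be the acceptance times. Put $Y_n=X_{T_n}$, $\gamma_n=\gamma(T_n)$, $z_n=(\mu_n,s_n)=\hat z_{T_n}$ and $S_n=S(z_n)$. Let $U_n$ be $Y_n$ standardized relative to $z_{n-1}$, so that $|U_n|^2\le q$. Recursion (2) becomes

$$\mu_{n,i}=\mu_{n-1,i}+\gamma_n\sqrt{s_{n-1,i}}\;U_{n,i},\qquad s_{n,i}=s_{n-1,i}(1-\gamma_n)(1+\gamma_nU_{n,i}^2).\tag{B.1}$$

Relative to $z_n$, the point $Y_n$ has squared standardized norm at most $(1-\gamma_n)q$, so it is interior to $G(z_n)$. Almost surely it also lies in the support of $P$. By induction from (A2), almost surely $p(z_n)>0$ and $T_{n+1}<\infty$ for all $n$.

Let $\mathcal F_n=\sigma(Y_1,\dots,Y_n,T_1,\dots,T_{n+1})$. Given the past, an accepted value is independent of the time spent waiting for it. Hence $\gamma_n$ is $\mathcal F_{n-1}$-measurable, and the conditional law of $Y_n$ given $\mathcal F_{n-1}$ is $P(\cdot\mid G(z_{n-1}))$. Define

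$$\Omega_n=\prod_{j=1}^n(1-\gamma_j)^{-1},\qquad\omega_n=\Omega_n-\Omega_{n-1}=\gamma_n\Omega_n,\qquad\Omega_0=1.$$

Since $\gamma_n\le1/(n+1)$, we have $\Omega_n\le n+1$ and $\omega_n\le1$. Also

$$\Omega_n^{-\alpha}-\Omega_{n+1}^{-\alpha}\ge\alpha\gamma_{n+1}\Omega_n^{-\alpha}\qquad(0<\alpha\le1).\tag{B.2}$$

By (2), $\Omega_n\theta(z_n)=\theta(z_0)+\sum_{j\le n}\omega_jf(Y_j)$. Therefore

$$\Omega_ns_{n,i}=s_{0,i}+(\mu_{0,i}-\mu_{n,i})^2+\sum_{j\le n}\omega_j(Y_{j,i}-\mu_{n,i})^2.\tag{B.3}$$

From (B.1), $\log(1+x)\le x$ and $\gamma_n\le\log(\Omega_n/\Omega_{n-1})$, we get

$$\log\frac{S_n}{S_{n-1}}\le(q-N)\log\frac{\Omega_n}{\Omega_{n-1}}-\gamma_nh_{z_{n-1}}(Y_n).\tag{B.4}$$

Two elementary facts will be used repeatedly.

(F1) If $\zeta_n$ are martingale differences bounded by a non-random constant, then $\sum\gamma_n\zeta_n$ and $\sum\Omega_n^{1/4}\gamma_n\zeta_n$ converge almost surely, being $L^2$-bounded martingales. In particular, write

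$$z_{n+1}=z_n+\gamma_{n+1}F(z_n)+e_{n+1}.\tag{B.5}$$

While $z_n$ lies in a fixed compact $K\subset Z$, (B.1) gives $e_{n+1}=\gamma_{n+1}\zeta_{n+1}+O(\gamma_{n+1}^2)$ with such $\zeta_n$. So $\sum e_{n+1}1\{z_n\in K\}$ and $\sum\Omega_{n+1}^{1/4}e_{n+1}1\{z_n\in K\}$ converge almost surely, for all $K$ in a countable exhaustion of $Z$.

(F2) If $\sum\gamma_n=\infty$ and $z^*\in Z$ is a limit point of $(z_n)$, then $\sum\gamma_{n+1}1\{z_n\in O\}=\infty$ for every small ball $O$ about $z^*$. Indeed, either $z_n$ eventually stays in $O$, or it passes infinitely often from the concentric ball of half the radius to the outside of $O$, in steps of length at most $C\gamma_{n+1}$.

**Lemma 4.** *Almost surely on $\{\sum\gamma_n<\infty\}$, $z_n$ converges to some $z_\infty\in Z$ with $p(z_\infty)=0$. If $q>N$, this event has probability zero, and so $\Omega_n\to\infty$.*

*Proof.* Only Scheme I is concerned. On this event (B.1) gives $z_n\to z_\infty\in Z$, and $\Omega_n\to\Omega_\infty\in(1,\infty)$. Let $I_t$ indicate acceptance at stage $t$. Then $\sum I_t/t=\sum\gamma_n<\infty$, while $\sum(I_t-p_{t-1})/t$ converges almost surely. So $\sum p_{t-1}/t<\infty$, which forces $p(z_\infty)=0$.

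Every $Y_j$ lies in the support of $P$, so none is interior to $G(z_\infty)$. Divide (B.3) by $s_{n,i}$, sum over $i$, and let $n\to\infty$. By Fatou's lemma and $x\ge1+\log x$,

$$N\Omega_\infty\ge N+\log(S_0/S_\infty)+q(\Omega_\infty-1).$$

Thus $\log(S_\infty/S_0)\ge(q-N)(\Omega_\infty-1)$. But (B.4) gives $\log(S_\infty/S_0)\le(q-N)\log\Omega_\infty$. For $q>N$ these are incompatible, because $\Omega_\infty>1$. ∎

**Lemma 5.** *Let $q>N$ and $\tau_n=1+\sum_{j\le n}\omega_j/p(z_{j-1})$. Almost surely there is a finite $C$ such that*

$$aH(z_n)\,\tau_n\ge\Omega_n-C\Omega_n^{3/4}\quad\text{for all }n.$$

*Proof.* Dividing (B.3) by $s_{n,i}$ and summing over $i$ gives

$$\sum_{j\le n}\omega_jh_{z_n}(Y_j)\ge q(\Omega_n-1)-N\Omega_n=\Omega_n/a-q.\tag{B.6}$$

We bound the left side from above. By (B.1),

$$s_{0,i}\Omega_n^{-1}\le s_{n,i}\le s_{0,i}\Omega_n^{q},\qquad|\mu_{n,i}-\mu_{0,i}|\le\sqrt{qs_{0,i}}\;\Omega_n^{q/2}\log\Omega_n.$$

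So there is a non-random $L$ such that, for $R\ge2$, the inequality $\Omega_n\le R$ implies

$$z_n\in K_R=\{z:\ |\mu_i|\le R^L,\ R^{-L}\le s_i\le R^L\ \text{for all }i\}.$$

Where $h_z(x)>0$, its derivatives in $\mu_i$ and $s_i$ are bounded by $2\sqrt{q/s_i}$ and $q/s_i$. Hence $z\mapsto h_z(x)$ has Lipschitz constant $O(R^L)$ on the box $K_R$, uniformly in $x$. There is therefore a non-random set $\mathcal N_R\subset K_R$, of size polynomial in $R$, such that each $h_z$ with $z\in K_R$ is uniformly within $1/R$ of some $h_{z'}$ with $z'\in\mathcal N_R$.

For fixed $z$ consider the martingale

$$M_n(z)=\sum_{j\le n}\omega_j1\{\Omega_j\le R\}\Big[h_z(Y_j)-\frac1{p(z_{j-1})}\int_{G(z_{j-1})}h_z\,dP\Big].$$

Here $0\le h_z\le q$. The weights are predictable, and their squares sum to at most $R$ because $\omega_j\le1$. Hoeffding's lemma and the maximal inequality for the associated exponential supermartingale give

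$$\Pr\Big(\sup_nM_n(z)\ge R^{3/4}\Big)\le\exp(-2R^{1/2}/q^2).$$

Take a union bound over $\mathcal N_R$, and apply the Borel–Cantelli lemma along $R=2,4,8,\dots$. Almost surely, for all large such $R$, we have $M_n(z)\le R^{3/4}+2$ for all $n$ and all $z\in K_R$.

For large $n$, choose $R$ with $R/2<\Omega_n\le R$ and take $z=z_n$. Since $\int_{G(z_{j-1})}h_z\,dP\le H(z)$,

$$\sum_{j\le n}\omega_jh_{z_n}(Y_j)\le H(z_n)\tau_n+(2\Omega_n)^{3/4}+2.$$

Combine this with (B.6), and enlarge $C$ to cover the finitely many remaining $n$. ∎

**Lemma 6.** *Let $q>N$, and let $g$ be any density. Almost surely $\inf_nV(z_n)>0$ and $\sup_nS_n<\infty$. Moreover, all limit points of $(z_n)$ in $Z$ are self-consistent, and $V$ takes the same value $W_\infty$ at all of them.*

*Proof.* Put

$$W_n=\frac{\Omega_n}{\tau_n}S_n^{-a},\qquad R_n=\frac{W_n}{V(z_n)}=\frac{\Omega_n}{aH(z_n)\tau_n},\qquad d_n=\frac{aH(z_n)}{p(z_n)}\in(0,aq].$$

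By Lemmas 4 and 5, $R_n\le1+\epsilon_n$ with $\epsilon_n=C\Omega_n^{-1/4}\to0$. By (B.2), $\sum\gamma_{n+1}\epsilon_n<\infty$.

By (B.4), the increment of $\log(\Omega_nS_n^{-a})$ from $n$ to $n+1$ is at least

$$a\gamma_{n+1}h_{z_n}(Y_{n+1})=\gamma_{n+1}(d_n+\zeta_{n+1}),$$

where $\zeta_{n+1}$ is a martingale difference bounded by $aq$. On the other hand,

$$\log\frac{\tau_{n+1}}{\tau_n}\le\frac{\omega_{n+1}}{p(z_n)\tau_n}=\frac{\gamma_{n+1}}{1-\gamma_{n+1}}\,d_nR_n.$$

Subtract, and use $1-R_n\ge|1-R_n|-2\epsilon_n$. This gives

$$\log\frac{W_{n+1}}{W_n}\ge\gamma_{n+1}d_n|1-R_n|+\big[\gamma_{n+1}\zeta_{n+1}-2aq\gamma_{n+1}\epsilon_n-C\gamma_{n+1}^2\big].$$

The bracketed terms form a convergent series, by (F1). Hence $W_n\to W_\infty\in(0,\infty]$, and

$$\sum_n\gamma_{n+1}d_n|1-R_n|<\infty\quad\text{if }W_\infty<\infty.\tag{B.7}$$

Since $\limsup R_n\le1$, we have $\liminf V(z_n)\ge W_\infty$. Each $V(z_n)$ is positive, so $\inf V(z_n)>0$. The inequality $V\le aqS^{-a}$ then bounds $S_n$.

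Let $z^*\in Z$ be a limit point. Then $V(z^*)\ge W_\infty$, so $W_\infty<\infty$ and $z^*\in Z_+$. If $V(z^*)>W_\infty$, then $d_n|1-R_n|$ is bounded below for all large $n$ with $z_n$ near $z^*$. By (F2) this contradicts (B.7). So $V(z^*)=W_\infty$.

It remains to show that $F(z^*)=0$. Fix a small $\rho>0$, and let $n$ run through a subsequence with $z_n\to z^*$. Let $n'$ be the first index with $\gamma_{n+1}+\dots+\gamma_{n'}\ge\rho$. For large $n$, the states $z_n,\dots,z_{n'}$ lie within $C\rho$ of $z^*$, with $C$ independent of $\rho$. Also $e_{n+1}+\dots+e_{n'}\to0$ by (F1). By (B.5) and the continuity of $F$, a limit point $z(\rho)$ of the states $z_{n'}$ satisfies

$$z(\rho)=z^*+\rho F(z^*)+o(\rho)\qquad(\rho\to0).$$

Since $V(z(\rho))=W_\infty=V(z^*)$, we obtain $\nabla V(z^*)\cdot F(z^*)=0$. Lemma 1(iii) gives $F(z^*)=0$. ∎

**Lemma 7.** *Suppose that* (4) *holds and $g$ is locally bounded. Almost surely the following is true. If $z^*$ is a limit point of $(z_n)$ and, for some $\vartheta\in[\tfrac12,1)$,*

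$$|V(z)-V(z^*)|^\vartheta\le C|\nabla V(z)|\quad\text{for all $z$ near }z^*,\tag{B.8}$$

*then $z_n\to z^*$.*

*Proof.* By Lemmas 6 and 1(iv), $(z_n)$ stays in a compact subset of $Z_+$, and $V(z_n)\to W_\infty$. Put $\delta_n=\Omega_n^{-1/4}$. By (F1) and summation by parts, $\sum_{j>n}e_j=O(\delta_n)$. Let $y_n=z_n+\sum_{j>n}e_j$. Since $F$ is locally Lipschitz, for large $n$,

$$y_{n+1}-y_n=\gamma_{n+1}F(z_n)=\gamma_{n+1}[F(y_n)+O(\delta_n)].$$

Since $\nabla V$ is locally Lipschitz, Taylor's formula and Lemma 1(iii) give, for large $n$,

$$V(y_{n+1})-V(y_n)\ge\gamma_{n+1}\big[c|F(y_n)|^2-C\delta_n^2\big].$$

Put $\Delta_n=|F(y_n)|+\delta_n$ and $E_n=W_\infty-V(y_n)+M\delta_n^2$. If $M$ is large enough, (B.2) with $\alpha=\tfrac12$ yields

$$E_n-E_{n+1}\ge c\gamma_{n+1}\Delta_n^2.$$

As $E_n\to0$, it follows that $E_n>0$ for large $n$.

When $y_n$ lies in a small ball $O$ about $z^*$, (B.8) and $2\vartheta\ge1$ give $E_n^\vartheta\le C\Delta_n$. For such $n$,

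$$|y_{n+1}-y_n|\le C\gamma_{n+1}\Delta_n\le C\,\frac{E_n-E_{n+1}}{E_n^\vartheta}\le C\big(E_n^{1-\vartheta}-E_{n+1}^{1-\vartheta}\big).$$

Choose a large $n$ for which $|y_n-z^*|+CE_n^{1-\vartheta}$ is less than the radius of $O$. Summing the last display shows that the sequence never leaves $O$ afterwards and has finite length. So $y_n$, and with it $z_n$, converges, necessarily to $z^*$. ∎

### *Proof of Theorem 1*

Part (a) follows from $\inf V(z_n)>0$ and Lemma 1(iv).

For (b), stable runs have probability zero when $q\le N$, by Theorem 3(a), which is proved independently below. Let $q>N$. On a stable run, Lemma 6 and Lemma 1(ii) confine $(z_n)$ to a compact subset of $Z_+$. The function $\theta-\bar\theta$ is continuous there, and by Lemma 6 it vanishes at every limit point. Hence $\hat\theta_t-\bar\theta_t\to0$. ∎

Corollary 1.1 follows because a bounded density lies in every $L^r$, $r\ge1$.

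For Corollary 1.2, conditions (C1) and (C2) bound $\bar\theta(z_n)$ and $E[|f(Y_n)|^2\mid\mathcal F_{n-1}]$ by non-random constants. So $M_n=\sum_{j\le n}\gamma_j[f(Y_j)-\bar\theta(z_{j-1})]$ is an $L^2$-bounded martingale. Summation by parts in $\Omega_n\theta(z_n)=\theta(z_0)+\sum\omega_jf(Y_j)$ gives $|\theta(z_n)|\le C+2\sup_j|M_j|$, with $C$ non-random. This bound is square-integrable by Doob's inequality. Theorem 1(b) and dominated convergence complete the proof.

### *Proof of Theorem 2*

(i) We have

$$H(z)=S^{1/2}\int_{|u|^2\le q}(q-|u|^2)\,g\big((\mu_i+\sqrt{s_i}\,u_i)_i\big)\,du,$$

so $V$ is real-analytic on $Z$. The gradient inequality of Łojasiewicz [15] states that a real-analytic function satisfies (B.8) near any given point, for some $\vartheta\in[\tfrac12,1)$. Lemma 7 applies at any limit point.

(ii) Use the end points of $G(z)=[\xi_1,\xi_2]$ as coordinates. With all integrals taken over $[\xi_1,\xi_2]$,

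$$V=\text{const}\cdot(\xi_2-\xi_1)^{-2-2a}\int(x-\xi_1)(\xi_2-x)\,dP.$$

Hence $\partial V/\partial\xi_2=\text{const}\cdot(\xi_2-\xi_1)^{-3-2a}J$, where

$$J=(\xi_2-\xi_1)\int(x-\xi_1)\,dP-(2+2a)\int(x-\xi_1)(\xi_2-x)\,dP.$$

Both integrands vanish at $x=\xi_1$. So $J$ has the continuous partial derivative

$$\frac{\partial J}{\partial\xi_1}=-\int(x-\xi_1)\,dP-(\xi_2-\xi_1)p+(2+2a)\int(\xi_2-x)\,dP.$$

At a self-consistent state, both integrals here equal $p(\xi_2-\xi_1)/2$. The derivative is then $(a-\tfrac12)p(\xi_2-\xi_1)$, which is negative because $q>3$.

Suppose that $(z_n)$ does not converge. Take a closed square $Q$ centred at a limit point $\xi^0$. Make it so small that another limit point lies outside it, and that the concentric square $2Q$ lies in $Z_+$ and satisfies $\partial J/\partial\xi_1\le-c$. Since $J=0$ at limit points, each line $\xi_2=\text{const}$ contains at most one limit point in $Q$.

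The sequence travels infinitely often from arbitrarily near $\xi^0$ to the outside of $Q$, in steps tending to zero. The exit points accumulate at a limit point $\xi^1\in\partial Q$, and necessarily $\xi_2^1\ne\xi_2^0$. Each level $\xi_2$ strictly between these two values is crossed inside $Q$ infinitely often. It therefore carries a limit point $(\psi(\xi_2),\xi_2)\in Q$.

Let $z^*$ be one of these points. For $\xi$ near $z^*$, put $d=|\xi_1-\psi(\xi_2)|$. Then $|J(\xi)|\ge cd$, so $|\nabla V(\xi)|\ge cd$. At $(\psi(\xi_2),\xi_2)$ we have $V=W_\infty$ and $\nabla V=0$. Since $\nabla V$ is Lipschitz on $2Q$, this gives $|V(\xi)-W_\infty|\le Cd^2$. Thus (B.8) holds with $\vartheta=\tfrac12$, and Lemma 7 gives convergence, a contradiction. ∎

### *Proof of Theorem 3*

(a) If $\sum\gamma_n<\infty$, apply Lemma 4. Otherwise, suppose that $p(z_n)\not\to0$. By (B.4), $S_n$ is non-increasing, so Lemma 1(ii) provides a limit point $z^*\in Z_+$. Then $S_n\ge S(z^*)>0$, and (B.4) gives $\sum\gamma_{n+1}h_{z_n}(Y_{n+1})<\infty$. By (F1), $\sum\gamma_{n+1}H(z_n)/p(z_n)<\infty$. Since $H(z^*)>0$, this contradicts (F2).

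(b), (c) By Lemma 6, $S_n$ is bounded. If $p(z_n)\not\to0$, Lemma 1(ii) provides a limit point in $Z$. It is self-consistent by Lemma 6, contrary to Lemma 2.

(d) Here $p>0$ on all of $Z$, so $\sum\gamma_n=\infty$ by Lemma 4. As $s\to0$, uniformly for bounded $\mu$, the conditional law of $u$ tends to the uniform law on the ball. Thus

$$B_i(z)\to\frac q{N+2}=1-\frac{2b}N,\qquad p(z)\sim v\,g(\mu)S(z)^{1/2}.\tag{B.9}$$

Choose $\rho>0$ such that $B_i\le1-b/N$ for all $i$ on the set $O=\{z:\ |\mu_i-\mu_{0,i}|\le1,\ s_i\le\rho\text{ for all }i\}$.

Fix a large $l$. If $X_2,\dots,X_{l+1}$ were all equal to $\mu_0$, they would all be accepted, and $z_l$ would be $(\mu_0,s_0/(l+1))$. By continuity, with positive probability

$$|\mu_{l,i}-\mu_{0,i}|\le\tfrac12,\qquad s_{l,i}\le2s_{0,i}/(l+1)\qquad\text{for all }i.$$

Given this event, Doob's inequality shows that with probability at least $1-Nq^2/l$ all the sums $\sum_{l<j\le n}\gamma_j[U_{j,i}^2-B_i(z_{j-1})]$ stay below $1$. Suppose that both events occur, and put $\Gamma_n=\sum_{l<j\le n}\gamma_j$. As long as $z_l,\dots,z_{n-1}\in O$, (B.1) gives

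$$s_{n,i}\le s_{l,i}\,e^{1-b\Gamma_n/N},\qquad\sum_{l<j\le n}|\mu_{j,i}-\mu_{j-1,i}|\le\sqrt{eqs_{l,i}}\sum_{j>l}\gamma_je^{-b\Gamma_{j-1}/(2N)}\le Cl^{-1/2}.$$

Here $C$ is non-random and independent of $l$. For large $l$, induction shows that $z_n$ never leaves $O$. Hence $s_n\to0$ and $\mu_n$ converges.

We now work on the event that the zone shrinks to a point, where (B.9) applies.

*Scheme I.* Put $b_t=[N-B(\hat z_{t-1})]/2$, so that $b_t\to b$, and let $\Lambda_t=\exp\sum_{j=2}^tp_{j-1}b_j/j$. By (B.1), the increment of $\tfrac12\log S(\hat z_t)$ at stage $t$ is $-p_{t-1}b_t/t$, plus a bounded martingale difference divided by $t$, plus $O(t^{-2})$. So $S(\hat z_t)^{1/2}\Lambda_t$ has a positive finite limit. By (B.9), $p_t\Lambda_t\to L$ for some $L\in(0,\infty)$. Then $\Lambda_t-\Lambda_{t-1}\sim Lb/t$. Hence $\Lambda_t\sim Lb\log t$ and $p_t\sim1/(b\log t)$.

*Scheme II.* By (B.1), (F1) and (B.9), $\log S_n=(-2b+o(1))\log n$, so $p(z_n)=n^{-b+o(1)}$. Given the history up to time $T_{j-1}$, the variable $p(z_{j-1})(T_j-T_{j-1})$ has mean $1$ and variance at most $1$. The martingale strong law gives

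$$\sum_{j\le n}p(z_{j-1})(T_j-T_{j-1})\sim n.$$

The whole sum yields $T_n\le n^{1+b+o(1)}$, and the terms with $n/2<j\le n$ yield the reverse inequality. Since $p_t=p(z_n)$ for $T_n\le t<T_{n+1}$, (5) follows. ∎

### *Proof of Theorem 4*

The algorithm commutes with changes of origin and scale in each feature, so we take $C_k$ to be standard normal. Let $p_0$, $F_0$, $V_0$ and $\Psi$ refer to that density.

(a) On $\{\eta<1\}$ we have $w_kp_0(z_n)\le p(z_n)\le Cp_0(z_n)$ for large $n$, and $w_k>0$. By Lemma 6, $p_0(z_n)S_n^{-a}$ is then bounded below. Lemma 1(iv), applied to the normal density, shows that $p_0(z_n)$ is bounded below. So the run is stable, and Theorem 1(b) applies.

Let $z^*$ be a limit point, and put $\eta^*=1-\beta_k(z^*)\le\eta$. Self-consistency means that

$$(0,\mathbf 1)=(1-\eta^*)\Psi(z^*)+\eta^*\Psi',$$

where $\Psi'$ collects the standardized moments of the accepted wrong samples. Both $\Psi$ and $\Psi'$ are bounded in terms of $N$ and $q$. Hence $|\Psi(z^*)-\Psi(z^\circ)|\le C\eta$. By Lemma 3, $\Psi$ is injective and its inverse is Lipschitz on a ball about $\Psi(z^\circ)$. So $|z^*-z^\circ|\le C\eta$ when $\eta\le\eta_0$, with $C$ and $\eta_0$ depending only on $N$ and $q$. This proves (a) and Corollary 4.1.

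(b) All constants in this part are non-random and independent of the other class densities. By Lemma 1(iv), $V_0$ attains a maximum $M>0$. By Lemmas 1(iii) and 3, its only critical point is $z^\circ$. Consider the compact sets

$$K=\{V_0\ge M/4\},\qquad K'=\{M/4\le V_0\le3M/4\}.$$

For $\varepsilon\le\tfrac12$ we have $1-\beta_k\le C\varepsilon$ on $K$, and hence $|F-F_0|\le C\varepsilon$ there. Since $\nabla V_0\cdot F_0\ge c$ on $K'$, it follows that $\nabla V_0\cdot F\ge0$ on $K'$ for small $\varepsilon$.

For $z_n\in K$ and $n$ large, Taylor's formula gives

$$V_0(z_{n+1})-V_0(z_n)=\gamma_{n+1}(\nabla V_0\cdot F)(z_n)+\gamma_{n+1}\zeta_{n+1}+O(\gamma_{n+1}^2),$$

with bounded martingale differences $\zeta_n$. By Doob's inequality, we may take $l$ so large that the following holds with probability at least $1-\delta/3$: the last two terms, multiplied by $1\{z_n\in K\}$, sum to less than $M/8$ in absolute value over every block of indices $n\ge l$. We may also require that a single step from $K$ with $n\ge l$ changes $V_0$ by less than $M/8$.

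On this event, $V_0(z_l)>3M/4$ implies $V_0(z_n)\ge M/2$ for all $n\ge l$. Indeed, after any step out of $\{V_0>3M/4\}$ the value still exceeds $5M/8$, and it then loses less than $M/8$ while the state remains in $K'$.

When $\varepsilon=0$, part (a) gives $z_n\to z^\circ$ almost surely. So we may enlarge $l$ and choose $T$ such that, for $\varepsilon=0$,

$$\Pr\big(V_0(z_l)>3M/4,\ T_l\le T\big)\ge1-\delta/3.$$

For $\varepsilon>0$, the first $T$ samples can be coupled to agree with correctly labelled ones with probability at least $1-T\varepsilon$. Take $\varepsilon_0\le\delta/(3T)$, and small enough for the preceding steps. Then with probability at least $1-\delta$, $z_n\in K$ for all $n\ge l$. On that event $\eta\le C\varepsilon$, which is at most $\eta_0$ if $\varepsilon_0$ is small. Part (a) now gives $\mathcal E\le C\varepsilon$. ∎
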